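# Orthonormal Bases of Gapped Eigenspaces in Nearly Linear Time on Two- and Three-Dimensional Grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Orthogonalization-free eigensolvers avoid QR factorizations, but they still form dense Gram matrices. Their cost is therefore cubic when the number of wanted eigenvectors is proportional to the number $N_g$ of unknowns. We show that for insulators the cost can be made nearly linear. Let $H$ be a Hermitian nearest-neighbor matrix on a $d$-dimensional grid, with a bounded number of unknowns per site and a known spectral gap of fixed relative width. We assume no translation invariance, trial orbitals, or topological triviality. For $d=2,3$, a randomized predictor–corrector iteration computes an orthonormal basis of the whole eigenspace below the gap, to accuracy $\epsilon$ and with probability $1-\epsilon$, in $N_g\operatorname{polylog}(N_g/\epsilon)$ operations of exact arithmetic. The basis is returned in a multilevel form that can be applied at the same cost, and for $d=2$ also as an explicit sparse matrix. In every dimension $d\geqslant2$, the approximate basis can be chosen so that only $N_g\ell^{-2}\operatorname{polylog}(N_g/\epsilon)$ of its vectors extend beyond length $\ell$. For complex $H$ and inverse-polynomial accuracy, the exponent $2$ is optimal.

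## 1. Introduction

Electronic structure calculations ask for an orthonormal basis of the space spanned by the lowest $N$ eigenvectors of a discretized Hamiltonian. When the physical system grows at fixed resolution, $N$ is proportional to the number $N_g$ of unknowns. A single orthogonalization then costs $N_gN^2\asymp N_g^3$ operations.

One response is to design iterations that need no orthogonalization. The gradient-flow schemes of [10, 8] preserve orthogonality. Wang and Zhou introduced a flow that attains it asymptotically [23], a predictor–corrector discretization of this flow [24], and a variant based on the inverse operator [25]. Each step of these methods still evaluates dense $N\times N$ matrices of inner products, so the cost $N_gN^2$ remains. This paper asks whether asymptotic orthogonality can remove that cost.

For an insulator, the spectral projector $P$ decays exponentially and can be approximated in nearly linear time [15, 2]. An orthonormal basis of its range is harder to obtain. A well-conditioned localized basis can be orthonormalized by local operations [21], but it must first be found. Column selection [11] starts from a dense orthonormal basis. The projected-position method [19] assumes additional spectral gaps for a projected position operator. Bols [4] proves that rapidly localized bases exist for two-dimensional local projectors with zero Chern number.

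When a Chern number is nonzero, exponentially localized Wannier bases do not exist [6], so a general method must produce a different kind of basis. Cole and Vanderbilt [9] numerically localize a fraction $1-\ell^{-2}$ of the states of a periodic two-dimensional Chern insulator by using $\ell\times\ell$ supercells. Multiscale constructions for translation-invariant models appear in [26, 7]. We know of no earlier algorithm with a proven nearly linear cost under a gap assumption alone in dimension two or three, even for real $H$.

We keep the corrector of [24] and change the predictor. The iteration starts from the $N_g$ columns of $P$, which are localized but linearly dependent. The predictor multiplies each column by a random factor that slightly favors long columns. The corrector restores the identity $UU^*=P$. The iterates satisfy
$$
U_nU_n^*=P,\qquad \mathbb E\,\|U_n^*U_n-\chi_{S_n}\|_{\mathrm F}\leqslant N_g\,e^{-n\tau/16},
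$$
where $\tau$ is the time step and $\chi_{S_n}$ is a diagonal matrix of zeros and ones. Thus $N$ columns become orthonormal and the others vanish.

The iterates cannot stay banded in general. Our main estimate shows that they stay compressible: a box of side $\ell$ interacts with its far field through a block of numerical rank about $\ell^{d-2}$. This is the capacity of the box, which is smaller than its surface area $\ell^{d-1}$. Dense algebra on such a block costs $\ell^{3(d-2)}$, and this is at most the volume $\ell^d$ exactly when $d\leqslant3$.

For gapped nearest-neighbor matrices as in Assumption 2.1, we prove the following.

- The iteration preserves the eigenspace and is asymptotically orthogonal (Theorem 3.4). With high probability, its far-field ranks are $\ell^{d-2}$ up to logarithmic factors throughout the run (Theorem 4.3).
- For $d=2,3$, a compressed implementation computes an approximate orthonormal basis, in multilevel form, in nearly linear time in exact arithmetic (Theorem 4.6).
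- After a rotation, the number of basis vectors that extend beyond length $\ell$ is at most $N_g\ell^{-2}$ up to logarithmic factors. For $d=2$ the basis is an explicit sparse matrix (Theorem 5.1). A stack of Chern insulators shows that the exponent is optimal for complex $H$ (Theorem 5.2).

Several ingredients are known. Our form of the corrector is the Newton–Schulz iteration [3]. Redundant families of localized orbitals appear in [17, 18]. The random weights discretize Eldan's stochastic localization [12] for the determinantal measure of $P$, a process that was used for parallel sampling in [1]. The matrix arithmetic is a variant of $\mathcal H^2$-matrix arithmetic [5]. The new points are the use of this process for orthogonalization and the capacity bound along its trajectories.

Section 2 states the problem, and Section 3 defines the iteration. Section 4 proves the rank and complexity bounds. Section 5 treats localization, and Section 6 discusses the limits of the results. The appendices prove an auxiliary estimate and describe the matrix arithmetic.

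## 2. Problem setting

Let $d\geqslant2$ and $L=2^J$ with $J\geqslant1$. We equip the grid $(\mathbb Z/L\mathbb Z)^d$ with the maximum-norm distance $|x-x'|$. Each site carries $q$ unknowns, so $N_g=qL^d$. The site of the $i$th unknown is $x_i$. The scalar field $\mathbb F$ is $\mathbb R$ or $\mathbb C$.

**Assumption 2.1.** The matrix $H\in\mathbb F^{N_g\times N_g}$ is Hermitian, and $H_{ik}=0$ whenever $|x_i-x_k|>1$. Its spectrum lies in $[-1,-\gamma]\cup[\gamma,1]$ for a known $\gamma\in(0,1]$.

Thus $H$ has been scaled and shifted so that the gap contains zero. A longer finite range can be absorbed by grouping sites. A Dirichlet problem on a subdomain is included by adding decoupled unknowns with diagonal entry $1$.

Let $N\geqslant1$ be the number of negative eigenvalues. Let $V_*\in\mathbb F^{N_g\times N}$ contain corresponding orthonormal eigenvectors, and put $P=V_*V_*^*$. As in [24], we seek a minimizer of $\frac12\operatorname{tr}(V^*HV)$ subject to $V^*V=I_N$. The set of minimizers is
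$$
[V_*]=\{V\in\mathbb F^{N_g\times N}:\ V^*V=I_N,\ VV^*=P\}.
$$

The binomial series for $(H^2)^{-1/2}$ gives
$$
P=\frac12I-\frac12H\sum_{k\geqslant0}4^{-k}\binom{2k}{k}(I-H^2)^k. \tag{2.1}
$$
The terms with $k\leqslant t$ couple only sites at distance at most $2t+1$. The remainder has norm at most $\gamma^{-2}e^{-\gamma^2(t+1)}$. This yields the familiar decay estimate
$$
|P_{ik}|\leqslant 2\gamma^{-2}e^{-\alpha|x_i-x_k|},\qquad \alpha=\gamma^2/2. \tag{2.2}
$$

Fix $\epsilon\in(0,\frac12]$ and put $\Lambda=\log(N_g/\epsilon)$. Positive constants $C,c$ depend only on $d,q,\gamma$. We write $\widetilde O(X)$ for a quantity bounded by $C\Lambda^CX$. Arithmetic is exact. A scalar exponential, square root, or random sign counts as one operation. As is customary, a dense Hermitian eigendecomposition of order $k$ counts as $O(k^3)$ operations.

| Symbol | Meaning |
|---|---|
| $\Vert\cdot\Vert$, $\Vert\cdot\Vert_{\mathrm F}$ | Spectral norm (Euclidean norm for vectors) and Frobenius norm |
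| $e^y$, for $y\in\mathbb R^{N_g}$ | The matrix $\operatorname{diag}(e^{y_i})$ |
| $M^f$, for $f\in\mathbb R^{N_g}$ | The conjugated matrix $e^{f/2}Me^{-f/2}$ |
| $\chi_S$ | The coordinate projector onto a set $S$ of unknowns or sites |
| Box of level $j$ | A cube of the dyadic partition with side $\ell=2^j$, $0\leqslant j\leqslant J$ |
| $A^+$ | The sites within distance $\ell$ of a box $A$ of side $\ell$, that is, $A$ and its adjacent boxes |
| $A^{\mathrm{far}}$ | The complement of $A^+$ |
| $\mathcal W$ | $N_g^{\max\{1,\,3-6/d\}}$, which equals $N_g$ for $d=2,3$ |

## 3. An iterative method with asymptotic orthogonality

### 3.1. Iterative scheme

Define
$$
\mathcal C(X)=X+\tfrac12X(I-X^*X).
$$
For $X$ with columns in $\operatorname{ran}P$, this is the explicit corrector of [24] with $H$ replaced by $-P$ and step size $\frac12$.

Let $0<\tau\leqslant10^{-4}$. Let $\xi_0,\xi_1,\dots$ be independent and uniformly distributed in $\{-1,1\}^{N_g}$. Starting from $U_0=P$, set
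$$
\left\{\begin{aligned}
z_n&=\sqrt\tau\,\xi_n+\tau\big(\tilde m_n-\tfrac12\mathbf 1\big),\\
\hat U_{n+1}&=U_n\,e^{z_n/2}&&\text{(predictor)},\\
U_{n+1}&=\lim_{p\to\infty}\mathcal C^p(\hat U_{n+1})&&\text{(corrector)}.
\end{aligned}\right. \tag{3.1}
$$
Here $\mathcal C^p$ is the $p$-fold iterate, and $\tilde m_n$ approximates the vector $m_n$ of squared column norms of $U_n$. Whenever we refer to (3.1), we require that
$$
\tilde m_n\text{ is a function of }\xi_0,\dots,\xi_{n-1},\qquad \|\tilde m_n-m_n\|_\infty\leqslant\sqrt\tau. \tag{3.2}
$$
In particular $\|z_n\|_\infty\leqslant2\sqrt\tau\leqslant0.02$, and hence $\|e^{z_n}-I\|\leqslant0.021$.

### 3.2. Preservation of the eigenspace

For $y\in\mathbb R^{N_g}$, let $P(y)$ be the orthogonal projector onto $e^{y/2}\operatorname{ran}P$. Put $y_n=z_0+\dots+z_{n-1}$ and $P_n=P(y_n)$.

**Lemma 3.1.** *The limit in (3.1) exists, and $\|\mathcal C^p(\hat U_{n+1})-U_{n+1}\|\leqslant2^{-2^p}$. Moreover, $U_nU_n^*=P$, $U_n^*U_n=P_n$, and*
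$$
U_{n+1}=U_nR_n,\qquad R_n=(I+B_n)^{-1/2}e^{z_n/2},\qquad B_n=P_n(e^{z_n}-I)P_n. \tag{3.3}
$$

*Proof.* The two identities hold for $U_0$. Suppose that they hold for $U_n$. The nonzero singular values $\sigma$ of $\hat U_{n+1}$ then satisfy $|1-\sigma^2|\leqslant0.021$. The map $\mathcal C$ preserves singular vectors and zero singular values. It changes $u=1-\sigma^2$ into $u^2(3+u)/4$. This proves convergence at the stated rate.

The limit is a partial isometry. Its range is $\operatorname{ran}P$, and the range of its adjoint is $e^{z_n/2}\operatorname{ran}P_n=\operatorname{ran}P_{n+1}$. It equals $(\hat U_{n+1}\hat U_{n+1}^*)^{-1/2}\hat U_{n+1}$, with the inverse taken on $\operatorname{ran}P$. Finally, $\hat U_{n+1}\hat U_{n+1}^*=U_n(I+B_n)U_n^*$ and $B_n$ commutes with $P_n$, which gives (3.3). ∎

### 3.3. Asymptotic orthogonality

The analysis uses the function
$$
F(y)=\log\det(V_*^*e^yV_*).
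$$
Its gradient $m(y)$ is the diagonal of $P(y)$, so $m_n=m(y_n)$. By the Cauchy–Binet formula, $e^F$ is affine in each variable $e^{y_i}$. Therefore
$$
\partial_iF=m_i,\qquad \partial_i^2F=m_i(1-m_i), \tag{3.4}
$$
where $m_i=m_i(y)$ denotes the $i$th component of $m(y)$. For $f\in\mathbb R^{N_g}$, define
$$
\Phi_f(y)=F(y+f)+F(y-f)-2F(y),\qquad \psi_i(y)=\sqrt{m_i(y)(1-m_i(y))}.
$$
The functions $\psi_i$ measure the orthogonality error, and $\Phi_f$ will measure far-field ranks. Their mean evolution is governed by the operator
$$
\mathcal L=\tfrac12\Delta+\big(m(y)-\tfrac12\mathbf 1\big)\cdot\nabla
$$
on $\mathbb R^{N_g}$. The following lemma is proved in Appendix A. Its error terms are relative and do not depend on $N_g$, which will permit a time step that is only polylogarithmically small.

**Lemma 3.2.** *Let $g$ be any of the functions $\Phi_f$ or $\psi_i$. Then $g$ is smooth and nonnegative, and*
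$$
g(y_{n+1})=g(y_n)+\sqrt\tau\,\nabla g(y_n)\cdot\xi_n+\tau\,\mathcal Lg(y_n)+\zeta_n+\rho_n,
$$
*where*
$$
\mathbb E[\zeta_n\mid\xi_0,\dots,\xi_{n-1}]=0,\qquad |\zeta_n|\leqslant C_0\tau\, g(y_n),\qquad |\rho_n|\leqslant C_0\tau^{3/2}g(y_n).
$$
*The constant $C_0\geqslant1$ is absolute.*

**Lemma 3.3.** *We have $\mathcal L\Phi_f\leqslant-\frac14\|\nabla\Phi_f\|^2$ and $\mathcal L\psi_i\leqslant-\frac18\psi_i$.*

*Proof.* Write $m=m(y)$ and $m^\pm=m(y\pm f)$. By (3.4),
$$
\mathcal L[F(\cdot\pm f)]=\sum_i\Big(m_im_i^\pm-\tfrac12(m_i^\pm)^2\Big)=\tfrac12\|m\|^2-\tfrac12\|m^\pm-m\|^2.
$$
The case $f=0$ gives $\mathcal LF=\frac12\|m\|^2$. Hence
$$
\mathcal L\Phi_f=-\tfrac12\|m^+-m\|^2-\tfrac12\|m^--m\|^2\leqslant-\tfrac14\|m^++m^--2m\|^2=-\tfrac14\|\nabla\Phi_f\|^2.
$$

Next, $\partial_k^2m_i=\partial_i\partial_k^2F=(1-2m_k)\partial_km_i$, so $\mathcal Lm_i=0$. Appendix A shows that $\psi_i$ is either identically zero or everywhere positive. In the second case the chain rule gives
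$$
\mathcal L\psi_i=-\frac{\|\nabla m_i\|^2}{8\psi_i^3}\leqslant-\frac{(\partial_im_i)^2}{8\psi_i^3}=-\frac{\psi_i}8.\qquad∎
$$

Put $\tau_0=(200C_0)^{-2}$ and $S_n=\{i:m_i(y_n)>\frac12\}$.

**Theorem 3.4.** *If $\tau\leqslant\tau_0$, the iterates of (3.1) satisfy*
$$
\mathbb E\,\|U_n^*U_n-\chi_{S_n}\|_{\mathrm F}\leqslant N_g\,e^{-n\tau/16}.
$$

*Proof.* Lemmas 3.2 and 3.3 give $\mathbb E\psi_i(y_{n+1})\leqslant(1-\tau/16)\,\mathbb E\psi_i(y_n)$. Also $\psi_i(0)\leqslant\frac12$. Since $P_n$ is an orthogonal projector with diagonal $m=m(y_n)$,
$$
\|P_n-\chi_{S_n}\|_{\mathrm F}^2=\sum_i\min\{m_i,1-m_i\}\leqslant2\Big(\sum_i\psi_i(y_n)\Big)^2.
$$
Take square roots and expectations. ∎

## 4. Convergence and complexity

From now on we fix
$$
\tau=\tau_0\Lambda^{-2},\qquad K=\lceil48\Lambda/\tau\rceil. \tag{4.1}
$$
Thus $K=O(\Lambda^3)$ and $48\Lambda\leqslant K\tau\leqslant49\Lambda$.

### 4.1. Compressibility of the iterates

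Call a matrix $M$ **$(r,\delta)$-compressible** if, for every box $A$, each of
$$
\chi_AM\chi_{A^{\mathrm{far}}}\qquad\text{and}\qquad\chi_{A^{\mathrm{far}}}M\chi_A
$$
is within distance $\delta$ of a matrix of rank at most $r\ell^{d-2}$, where $\ell$ is the side of $A$.

**Lemma 4.1.** *The nonzero singular values $\sigma_1,\dots,\sigma_N$ of $P(y)^f$ satisfy*
$$
\sigma_k\geqslant1,\qquad\sum_{k=1}^N\log\sigma_k^2=\Phi_f(y).
$$
*In particular, at most $\Phi_f(y)$ of them exceed $2$. Moreover,*
$$
\Phi_f(0)\leqslant\sum_{i,k}|P_{ik}|^2\big(\cosh(f_i-f_k)-1\big). \tag{4.2}
$$

*Proof.* The matrix $P(y)^f$ is idempotent. It acts as the identity on its $N$-dimensional range, so $\sigma_k\geqslant1$. Let $W$ be an orthonormal basis of $\operatorname{ran}P(y)$. Then $P(y)^f=(e^{f/2}W)(e^{-f/2}W)^*$, and
$$
\prod_k\sigma_k^2=\det(W^*e^fW)\det(W^*e^{-f}W)=e^{\Phi_f(y)}.
$$
The inequality $\log u\leqslant u-1$ gives $\Phi_f(0)\leqslant\|P^f\|_{\mathrm F}^2-\|P\|_{\mathrm F}^2$. Since $|P_{ik}|=|P_{ki}|$, this is (4.2). ∎

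**Lemma 4.2.** *For every fixed $f$, with probability at least $1-2e^{-2\Lambda}$,*
$$
\max_{n\leqslant K}\Phi_f(y_n)\leqslant2\Phi_f(0)+8\Lambda.
$$

*Proof.* Let $b=2\Phi_f(0)+8\Lambda$. Let $\nu$ be the first $n\leqslant K$ with $\Phi_f(y_n)>b$, and put $\nu=K$ if there is none. Define
$$
\Sigma_n=\sum_{k<n}\Big(\sqrt\tau\,\nabla\Phi_f(y_k)\cdot\xi_k-\frac\tau4\|\nabla\Phi_f(y_k)\|^2\Big).
$$
By Lemmas 3.2 and 3.3,
$$
\Phi_f(y_\nu)\leqslant\Phi_f(0)+\Sigma_\nu+\sum_{k<\nu}\zeta_k+C_0K\tau^{3/2}b.
$$
By (4.1), the last term is at most $b/4$.

The inequality $\cosh u\leqslant e^{u^2/2}$ shows that $e^{\Sigma_n/2}$ is a supermartingale. Hence $\Sigma_\nu\leqslant4\Lambda$ except with probability $e^{-2\Lambda}$.

The martingale differences $\zeta_k\mathbf 1_{k<\nu}$ are bounded by $C_0\tau b$. By Azuma's inequality, their sum exceeds $b/4$ with probability at most
$$
\exp\big(-1/(32C_0^2K\tau^2)\big)\leqslant e^{-2\Lambda}.
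$$
Outside these two events, $\Phi_f(y_\nu)\leqslant\Phi_f(0)+4\Lambda+b/2=b$. The level $b$ is then never exceeded. ∎

**Theorem 4.3.** *Let Assumption 2.1 and (4.1) hold, and let $s\geqslant K$ be an integer. With probability at least $1-\epsilon/2$, the iterates $U_0,\dots,U_K$ of (3.1) are all $(r,\delta)$-compressible, where*
$$
r=C_1Ks^3,\qquad\delta=e^{2K-s}, \tag{4.3}
$$
*and $C_1\geqslant q$ is an integer depending only on $d,q,\gamma$.*

*Proof.* Let $A$ be a box of side $\ell$. If $\ell<2s/\alpha$, both far-field blocks have rank at most $q\ell^d\leqslant Cs^2\ell^{d-2}$. We may therefore assume $\ell\geqslant2s/\alpha$.

*Step 1: the Gram matrices.* Put
$$
f_i=2s\max\{0,\ 1-\operatorname{dist}(x_i,A)/\ell\}.
$$
This function equals $2s$ on $A$ and vanishes on $A^{\mathrm{far}}$. Its Lipschitz constant is at most $a=2s/\ell\leqslant\alpha$. Only pairs with at least one site in $A^+$ contribute to (4.2). From (2.2) and $\cosh u-1\leqslant u^2e^{|u|}$ we obtain
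$$
\Phi_f(0)\leqslant C\sum_{x_i\in A^+}\sum_k a^2|x_i-x_k|^2e^{-\alpha|x_i-x_k|}\leqslant Ca^2\ell^d\leqslant Cs^2\ell^{d-2}.
$$

There are at most $2N_g$ boxes, and $4N_ge^{-2\Lambda}\leqslant\epsilon/2$. So with probability at least $1-\epsilon/2$, the conclusion of Lemma 4.2 holds for all the corresponding functions $f$. We work on this event. Since $s\geqslant\Lambda$, Lemma 4.1 gives decompositions
$$
P_n^f=\Pi_n+\Gamma_n,\qquad\|\Pi_n\|\leqslant2,\qquad\operatorname{rank}\Gamma_n\leqslant r_0:=Cs^2\ell^{d-2}\qquad(n\leqslant K). \tag{4.4}
$$

*Step 2: polynomial approximation.* By (3.3), $U_n=PR_0\cdots R_{n-1}$. Let $\phi$ be the Taylor polynomial of $(1+u)^{-1/2}$ of degree $s-1$. Its coefficients have modulus at most $1$. Define
$$
R_k'=\phi(B_k)e^{z_k/2},\qquad M=PR_0'\cdots R_{n-1}'.
$$
Since $\|B_k\|\leqslant0.021$, we have $\|R_k\|,\|R_k'\|\leqslant2$ and $\|R_k-R_k'\|\leqslant e^{-s}$. Hence
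$$
\|U_n-M\|\leqslant K2^Ke^{-s}. \tag{4.5}
$$

*Step 3: conjugation.* Conjugation by $e^{f/2}$ respects products and fixes diagonal matrices. By (4.4), $B_k^f$ differs by rank at most $2r_0$ from $\Pi_k(e^{z_k}-I)\Pi_k$, whose norm is less than $0.1$.

For any square matrices $B,B'$, the range of $\phi(B)-\phi(B')$ lies in $\sum_{t<s}B^t\operatorname{ran}(B-B')$. Therefore $(R_k')^f$ differs by rank at most $2sr_0$ from a matrix of norm at most $2$. Replacing the factors of $M^f$ one at a time, we obtain
$$
M^f=M'+M'',\qquad\|M'\|\leqslant2^{K+1},\qquad\operatorname{rank}M''\leqslant(2Ks+1)r_0.
$$

Now $\chi_AM\chi_{A^{\mathrm{far}}}=e^{-s}\chi_AM^f\chi_{A^{\mathrm{far}}}$. Together with (4.5), this shows that $\chi_AU_n\chi_{A^{\mathrm{far}}}$ is within $(K+2)2^Ke^{-s}\leqslant\delta$ of a matrix of rank at most $CKs^3\ell^{d-2}$. For the other block, use $-f$ in place of $f$ and note that $\Phi_{-f}=\Phi_f$. ∎

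### 4.2. The compressed iteration

An *index set of level $j$* is a finite set whose elements are assigned to boxes of level $j$. The position of an element is the corner of its box that lies in $2^j\mathbb Z^d$. The *reach* of a matrix between such sets is the largest distance between the row position and the column position of a nonzero entry. Reach is subadditive under multiplication.

A **multilevel representation of size $w$** of a matrix $M$ is a recursion
$$
M=M_0,\qquad M_j=D_j+X_jM_{j+1}Y_j^*\quad(0\leqslant j<J),\qquad M_J=D_J, \tag{4.6}
$$
with the following two properties.

- The rows and columns of $M_j$ are indexed by a set of level $j$ with at most $w2^{j(d-2)}$ elements per box.
- The matrices $D_j,X_j,Y_j$ have reach at most $w2^j$.

Only $D_j,X_j,Y_j$ are stored. The next two lemmas are proved in Appendix B.

**Lemma 4.4.** *Suppose that $M$ and $M'$ are given by representations of size $w$. In $C(wJ)^C\mathcal W$ operations one can compute the diagonal of $M$, the product of $M$ with a vector, and representations of size at most $4w$ of $M^*$, of $MM'$, and of any linear combination of $M$ and $M'$.*

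**Lemma 4.5.** *Suppose that $M$ is given by a representation of size $w$, and let $r\geqslant q$ be an integer. In $C(wrJ)^C\mathcal W$ operations one can compute a representation of size $8r$ of a matrix $\mathcal T_rM$ with the following properties.*

1. *If $M$ is $(r,\delta)$-compressible, then $\|M-\mathcal T_rM\|\leqslant N_g\delta$.*
2. *The representation has the form $\mathcal T_rM=\sum_{j=0}^J\mathbf Q_j\tilde D_j\mathbf Q_j^*$, where $\mathbf Q_0=I$ and $\mathbf Q_{j+1}=\mathbf Q_jQ_j$. The columns of $\mathbf Q_j$ are orthonormal, and each is supported in the box of level $j$ to which it is assigned. The matrix $\tilde D_j$ couples only equal or adjacent boxes.*

Let $s$ be the least integer $s\geqslant K$ such that
$$
\Theta^{K+1}e^{2K-s}\leqslant\epsilon\tau,\qquad\text{where }\Theta=300N_gs^3. \tag{4.7}
$$
Then $s=O(\Lambda^4)$. Define $r$ and $\delta$ by (4.3), so that $r\leqslant C\Lambda^{15}$. Choose the integer $p$ with $2s\leqslant2^p<4s$.

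**Algorithm 1 (compressed predictor–corrector iteration).**

1. Truncate (2.1) to obtain a banded matrix $\tilde U_0$ with $\|\tilde U_0-P\|\leqslant\delta$.
2. For $n=0,\dots,K-1$:
   - compute the diagonal $\tilde m_n$ of $\tilde U_n^*\tilde U_n$;
   - draw $\xi_n$ and set $z_n=\sqrt\tau\,\xi_n+\tau(\tilde m_n-\frac12\mathbf 1)$;
   - set $\tilde U_{n+1}=\mathcal T_r\big(\mathcal C^p(\tilde U_ne^{z_n/2})\big)$.
3. Let $S$ be the set of columns of $\tilde U_K$ with squared norm greater than $\frac12$. Return the submatrix $U$ formed by these columns, stored as $S$ together with the representation of $\tilde U_K$.

**Theorem 4.6.** *Under Assumption 2.1, Algorithm 1 uses $\widetilde O(\mathcal W)$ operations of exact arithmetic. For $d=2,3$ this is*
$$
N_g\operatorname{polylog}(N_g/\epsilon).
$$
*The output $U$ and its adjoint can be applied to a vector within the same bound. With probability at least $1-\epsilon$, the matrix $U$ has exactly $N$ columns and there is $V\in[V_*]$ with*
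$$
\|U-V\|\leqslant\epsilon/4.
$$
*In that event, $\|I_N-U^*U\|\leqslant\epsilon$ and $\|HU-UU^*HU\|\leqslant\epsilon$.*

*Proof.* *Cost.* The matrix $\tilde U_0$ is a polynomial in $H$ of degree at most $Cs$. It can be computed in $\widetilde O(N_g)$ operations. It has a representation of size $Cs$ in which all levels above zero are empty.

Every later $\tilde U_n$ has a representation of size $8r$. By Lemma 4.4, the predictor and each application of $\mathcal C$ multiply the size by a bounded factor. Since $2^p<4s$, all sizes are at most $Cs^Cr$. Lemmas 4.4 and 4.5 give the stated costs for every outcome of the random signs.

*Comparison sequence.* Run the exact scheme (3.1) with the same signs. Use the vectors $\tilde m_n$ of Algorithm 1 until the inequality in (3.2) first fails, and use $m_n$ from that step on. This sequence satisfies (3.2), so Theorems 3.4 and 4.3 apply to it. By Markov's inequality,
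$$
\Pr\big[\|P_K-\chi_{S_K}\|>\epsilon/8\big]\leqslant8N_ge^{-3\Lambda}/\epsilon\leqslant\epsilon/2.
$$
Thus, with probability at least $1-\epsilon$, all of $U_0,\dots,U_K$ are $(r,\delta)$-compressible and
$$
\|U_K^*U_K-\chi_{S_K}\|\leqslant\epsilon/8. \tag{4.8}
$$
We work on this event.

*Error propagation.* Put $e_n=\|\tilde U_n-U_n\|$. We prove by induction that $e_n\leqslant\Theta^n\delta$ and that both sequences have used the same $z_0,\dots,z_{n-1}$. This holds for $n=0$.

Suppose that it holds for some $n<K$. By (4.7), $\Theta e_n\leqslant\epsilon\tau$. Hence $\|\tilde m_n-m_n\|_\infty\leqslant3e_n\leqslant\sqrt\tau$, and both sequences use the same $z_n$.

The map $\mathcal C$ has Lipschitz constant at most $8$ on the ball $\|X\|\leqslant2$. The exact corrector iterates have norm at most $1.02$, and $2\cdot8^pe_n\leqslant128s^3e_n\leqslant\frac12$. The perturbed corrector iterates therefore stay in this ball. Since $2^{-2^p}\leqslant\delta$, Lemma 3.1 gives
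$$
\|\mathcal C^p(\tilde U_ne^{z_n/2})-U_{n+1}\|\leqslant\eta:=128s^3e_n+\delta.
$$
The argument of $\mathcal T_r$ is thus $(r,\eta+\delta)$-compressible. By Lemma 4.5,
$$
e_{n+1}\leqslant\eta+N_g(\eta+\delta)\leqslant\Theta\max\{e_n,\delta\}.
$$
This completes the induction and gives $e_K\leqslant\epsilon\tau$.

*The output.* By (4.8), every squared column norm of $U_K$ is within $1/16$ of $0$ or $1$. Therefore $S=S_K$. Orthogonal projectors at distance less than $1$ have equal rank, so $|S|=N$.

Let $W$ consist of the columns of $U_K$ indexed by $S$. These columns lie in $\operatorname{ran}P$, and $\|W^*W-I_N\|\leqslant\epsilon/8$. The matrix $V=W(W^*W)^{-1/2}$ therefore belongs to $[V_*]$, and
$$
\|U-V\|\leqslant\epsilon\tau+\epsilon/8\leqslant\epsilon/4.
$$
It follows that $\|U\|\leqslant9/8$, and that both $\|U^*U-I_N\|$ and $\|UU^*-P\|$ are at most $17\epsilon/32$. The residual bound follows from
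$$
HU-UU^*HU=(I-P)H(U-V)+(P-UU^*)HU.\qquad∎
$$

**Remark 4.7.** The construction of the basis uses $H$ only through the decay bound (2.2) and the banded approximation $\tilde U_0$. It therefore applies to any exponentially decaying orthogonal projector for which such an approximation is available.

## 5. Localization of the basis

Call a vector **$\ell$-local** if it is supported in $A^+$ for some box $A$ of side $\ell$. The rotation in the next theorem is constructed like the wavelet bases of Tausch and White [22].

**Theorem 5.1.** *Let $d\geqslant2$, let Assumption 2.1 hold, and let $U$ be the output of a successful run of Algorithm 1. There is a unitary $\Psi\in\mathbb F^{N\times N}$ such that, for every $\ell\in\{1,2,4,\dots,L\}$, at most*
$$
C\Lambda^{15}N_g\,\ell^{-2}
$$
*columns of $U\Psi$ fail to be $\ell$-local. The matrix $U\Psi$ is within $\epsilon/4$ of an element of $[V_*]$. If $d=2$, it has at most $C\Lambda^{16}N_g$ nonzero entries, and they can be computed in $\widetilde O(N_g)$ operations.*

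*Proof.* Write $\tilde U_K=\sum_j\mathbf Q_j\tilde D_j\mathbf Q_j^*$ as in Lemma 4.5. Identify $\mathbb F^N$ with the space $\mathbb F^S$ of vectors supported in $S$. For a box $A$ of level $j$, let
$$
\mathcal N_A=\{v\in\mathbb F^{S\cap A}:\ \mathbf Q_j^*v=0\}.
$$
Its codimension in $\mathbb F^{S\cap A}$ is at most $8r2^{j(d-2)}$. It contains $\mathcal N_{A'}$ for every child $A'$ of $A$. For $v\in\mathcal N_A$, the vector
$$
Uv=\sum_{k<j}\mathbf Q_k\tilde D_k\mathbf Q_k^*v
$$
is supported in $A^+$.

Choose an orthonormal basis of each space $\mathcal N_A\ominus\bigoplus_{A'}\mathcal N_{A'}$. Complete the union of these bases to an orthonormal basis $\Psi$ of $\mathbb F^S$. The vectors chosen at levels up to $j$ have $2^j$-local images. The number of remaining vectors is at most
$$
(L/2^j)^d\cdot8r2^{j(d-2)}=8rL^d4^{-j}.
$$
This proves the first claim. The second holds because $V\Psi\in[V_*]$.

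Now let $d=2$. Each level $j$ contributes at most $CrL^24^{-j}$ columns, each with at most $C4^j$ nonzero entries. The final completion contributes at most $8r$ columns. The total number of nonzero entries is at most $CrJN_g$.

To compute them, let $\mathcal Y_A=\mathbb F^{S\cap A}\ominus\mathcal N_A$. This space is spanned by the restrictions to $S$ of the at most $8r$ columns of $\mathbf Q_j$ assigned to $A$. Moreover,
$$
\mathcal N_A\ominus\bigoplus_{A'}\mathcal N_{A'}=\Big(\bigoplus_{A'}\mathcal Y_{A'}\Big)\ominus\mathcal Y_A.
$$
An orthonormal basis of this space and its image under $U$ involve only data in $A^+$, and they cost at most $Cr^34^j$ operations. The final completion is a basis of $\mathcal Y_A$ for the box of level $J$, and it obeys the same bound. Summing over all boxes finishes the proof. ∎

The lower bound uses the winding invariant of Exel and Loring [13], which Hastings and Loring [16] applied to Wannier functions.

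**Theorem 5.2.** *For every $d\geqslant2$ there are $c>0$ and, for each $L=2^J$, a matrix $H$ satisfying Assumption 2.1 with $\mathbb F=\mathbb C$, $q=2$, and $\gamma=\frac13$, for which the following holds. If $V\in[V_*]$, $\|U-V\|\leqslant1/L$, and $\ell\leqslant cL$ is a box side, then at least $cN_g\ell^{-2}$ columns of $U$ are not $\ell$-local.*

*Proof.* Take $L^{d-2}$ decoupled layers of the Qi–Wu–Zhang model, with Fourier symbol
$$
\tfrac13\big(\sin k_1\,\sigma_x+\sin k_2\,\sigma_y+(1-\cos k_1-\cos k_2)\,\sigma_z\big).
$$
Here $\sigma_x,\sigma_y,\sigma_z$ are the Pauli matrices. The eigenvalues are $\pm\frac13\sqrt{1+2(1-\cos k_1)(1-\cos k_2)}$, so Assumption 2.1 holds. The lower band has Chern number $\pm1$ [20]: its Berry curvature $\mathcal B$ is smooth and has integral $\pm2\pi$.

*The invariant.* For invertible matrices $T_1,T_2$, put $G=T_1T_2T_1^{-1}T_2^{-1}$. When $\|G-I\|\leqslant\frac12$, define
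$$
\omega(T_1,T_2)=\frac1{2\pi\mathrm i}\operatorname{tr}\log G.
$$
This is an integer because $\det G=1$. It is continuous, additive under direct sums, and invariant under a simultaneous change of basis. Its modulus is at most $\|G-I\|$ times the order of $G$.

For $\mu=1,2$, let $Z_\mu$ be multiplication by $e^{2\pi\mathrm ix^{(\mu)}/L}$, where $x^{(\mu)}$ is the $\mu$th coordinate. Suppose that $W$ has orthonormal columns and $\|[Z_\mu,WW^*]\|\leqslant\eta$ for both $\mu$. Inserting $I-WW^*$ between the factors shows that $T_\mu=W^*Z_\mu W$ satisfies
$$
\|T_\mu^*T_\mu-I\|\leqslant\eta^2,\qquad\|[T_1,T_2]\|\leqslant2\eta^2. \tag{5.1}
$$
By (2.2) and the Schur test, this applies to $W=V$ with $\eta=C/L$. From now on $T_\mu=V^*Z_\mu V$.

In the Bloch basis, $T_\mu$ shifts $k$ by $he_\mu$, where $h=2\pi/L$, and multiplies by the overlap of the two Bloch vectors. Hence $G$ is diagonal. Its arguments are the discrete Berry phases of the plaquettes, as in [14]. Taylor expansion in a smooth local gauge shows that they equal $h^2\mathcal B(k)+O(h^3)$, up to a common sign. Each layer thus contributes the integer $\pm1+O(1/L)$. The condition $\ell\leqslant cL$ forces $L$ to be large, and so
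$$
|\omega(T_1,T_2)|=L^{d-2}. \tag{5.2}
$$

*Removal of the local columns.* Split $U=[U',U'']$ and $V=[V',V'']$, where $U'$ consists of the $\ell$-local columns. Let $N''$ be the number of other columns. Assign to each local column a box $A$ of side $\ell$ such that $A^+$ contains its support. Let $\Delta_\mu$ be the diagonal unitary matrix that lists the values of $Z_\mu$ at the corners of these boxes.

On $A^+$, the function $Z_\mu$ varies by at most $C\ell/L$. Each site lies in at most $3^d$ sets $A^+$. Grouping the columns by boxes and using $\|U\|\leqslant2$, we get $\|Z_\mu U'-U'\Delta_\mu\|\leqslant C\ell/L$. Since $\|U-V\|\leqslant1/L$,
$$
\|Z_\mu V'-V'\Delta_\mu\|=\|Z_\mu^*V'-V'\Delta_\mu^*\|\leqslant C\ell/L.
$$
Put $T_\mu''=V''^*Z_\mu V''$. Using $V''V''^*=P-V'V'^*$, we obtain
$$
\|[Z_\mu,V''V''^*]\|\leqslant C\ell/L,\qquad\|T_\mu-\Delta_\mu\oplus T_\mu''\|\leqslant C\ell/L.
$$
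If $c$ is small, $\omega$ is defined along the segment from $(T_1,T_2)$ to $(\Delta_1\oplus T_1'',\Delta_2\oplus T_2'')$, and so it is constant there. The matrices $\Delta_\mu$ commute and contribute zero. By (5.2), and by (5.1) with $W=V''$,
$$
L^{d-2}=|\omega(T_1'',T_2'')|\leqslant CN''(\ell/L)^2.
$$
This is the claimed bound on $N''$. ∎

## 6. Concluding remarks

For gapped local Hamiltonians on two- and three-dimensional grids, an orthonormal basis of the eigenspace below the gap costs only a polylogarithmic factor more than reading the Hamiltonian. The algorithm follows the principle of Wang and Zhou that orthogonality need only hold in the limit, and it applies that principle to a redundant family of vectors.

The result is a complexity theorem in exact arithmetic. The logarithmic powers are large, and we report no numerical experiments. The constants depend on $q$ and $\gamma$, so the bounds concern growing systems at fixed resolution and do not cover metals. The output is an approximate element of $[V_*]$, and individual eigenpairs would require a further diagonalization. The exact scheme (3.1) needs no matrix factorization, but the compression step solves small dense eigenproblems. Smaller logarithmic factors and a rounding-error analysis are the main steps toward a practical method.

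## Appendix A. Proof of the auxiliary estimate

We first show that every $g\in\{\Phi_f,\psi_i\}$ satisfies
$$
\big|\nabla^kg(y)[z,\dots,z]\big|\leqslant C_*\|z\|_\infty^k\,g(y),\qquad k=1,2,3, \tag{A.1}
$$
with an absolute constant $C_*$.

*The function $\Phi_f$.* Fix real vectors $y,z$ with $\|z\|_\infty\leqslant1$. For complex $t$ with $|t|<\frac13$, the matrix $D=e^{tz}$ satisfies $\|D-I\|\leqslant\frac12$. For every $W$ with orthonormal columns, $W^*DW$ is therefore invertible, and its inverse has norm at most $2$. It follows that $\varphi(t)=\Phi_f(y+tz)$ extends holomorphically to this disc.

Let $W_\pm$ be orthonormal bases of $e^{(y\pm f)/2}\operatorname{ran}P$. Write $W_\pm=e^{(y\pm f)/2}V_*T_\pm$ with invertible $T_\pm$, and put $G_{ab}=W_a^*DW_b$ for $a,b\in\{+,-\}$. The determinants of $T_\pm$ cancel in the following quotient, so
$$
e^{-\varphi(t)}=\frac{\det G_{-+}\,\det G_{+-}}{\det G_{--}\,\det G_{++}}=\det\big(I-G_{--}^{-1}W_-^*\Xi W_-\big),
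$$
where
$$
\Xi=D-DW_+G_{++}^{-1}W_+^*D.
$$
We have $\|\Xi\|\leqslant6$, $\Xi W_+=0$, and $W_+^*\Xi=0$. Hence $W_-^*\Xi W_-=Y^*\Xi Y$, where $Y=(I-W_+W_+^*)W_-$.

At $t=0$ the identity reads $e^{-\varphi(0)}=\det(I-Y^*Y)$. Since $0\leqslant Y^*Y\leqslant I$, this gives
$$
0\leqslant\|Y\|_{\mathrm F}^2\leqslant\varphi(0).
$$
For general $t$, the matrix $E=G_{--}^{-1}Y^*\Xi Y$ has trace norm $\|E\|_1\leqslant12\|Y\|_{\mathrm F}^2$. The inequality $|\det(I-E)|\leqslant e^{\|E\|_1}$ now gives
$$
\operatorname{Re}\varphi(t)\geqslant-12\varphi(0)\qquad(|t|<\tfrac13).
$$

Carathéodory's inequality states that a holomorphic function $u$ with $\operatorname{Re}u\geqslant0$ on $|t|<R$ satisfies $|u^{(k)}(0)|\leqslant2\,k!\,R^{-k}\operatorname{Re}u(0)$ for $k\geqslant1$. Applied to $u=\varphi+12\varphi(0)$, it yields
$$
|\varphi^{(k)}(0)|\leqslant26\cdot3^k\,k!\,\varphi(0).
$$
This proves (A.1) for $\Phi_f$.

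*The function $\psi_i$.* By (3.4), $\psi_i^2=\lim_{u\to0}u^{-2}\Phi_{ue_i}$. Since $F$ is smooth, all derivatives in $y$ converge as well. Thus $\psi_i^2$ satisfies (A.1). By Gronwall's inequality, it is either identically zero or everywhere positive. In both cases $\psi_i$ is smooth, and the chain rule gives (A.1) with a larger absolute constant.

*Proof of Lemma 3.2.* Write $z_n=\sqrt\tau\,\xi_n+\tau b$, where $\|b\|_\infty\leqslant1$. Expand $g(y_n+z_n)$ to second order, and put
$$
\zeta_n=\frac\tau2\big(\nabla^2g(y_n)[\xi_n,\xi_n]-\Delta g(y_n)\big).
$$
The conditional mean of $\nabla^2g(y_n)[\xi_n,\xi_n]$ is $\Delta g(y_n)$. So $\zeta_n$ has conditional mean zero, and $|\zeta_n|\leqslant C_*\tau g(y_n)$ by (A.1).

The term $\rho_n$ is the sum of the third-order Taylor remainder and
$$
\tau\nabla g(y_n)\cdot(\tilde m_n-m_n)+\tau^{3/2}\nabla^2g(y_n)[\xi_n,b]+\tfrac12\tau^2\nabla^2g(y_n)[b,b].
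$$
By (3.2), (A.1), and polarization, these three terms are bounded by an absolute multiple of $\tau^{3/2}g(y_n)$. The Taylor remainder obeys the same bound. Indeed, $\|z_n\|_\infty\leqslant2\sqrt\tau$, and Gronwall's inequality gives $g(y_n+tz_n)\leqslant e^{C_*}g(y_n)$ for $0\leqslant t\leqslant1$. ∎

## Appendix B. Implementation details

Consider matrices indexed by sets of levels $j$ or $j+1$, with at most $Cw2^{j(d-2)}$ elements per box and reach at most $Cw2^j$. Each block row and block column has at most $Cw^d$ nonzero blocks. A product of two such matrices therefore costs at most
$$
C(L/2^j)^d\,w^{2d}\,\big(w2^{j(d-2)}\big)^3=Cw^{2d+3}L^d\,2^{j(2d-6)}\leqslant Cw^{2d+3}\,\mathcal W \tag{B.1}
$$
operations. The cost bounds below follow from this count.

*Proof of Lemma 4.4.* The recursion (4.6) applies $M$ to a vector. For the adjoint, exchange $X_j$ and $Y_j$ and replace $D_j$ by $D_j^*$. For a sum, write
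$$
M+M'=(D_0+D_0')+[X_0,X_0']\,(M_1\oplus M_1')\,[Y_0,Y_0']^*
$$
and use direct sums at the higher levels. Scalar factors are absorbed in $D_0$ and $X_0$.

For the product, define $E_0=I$ and $E_{j+1}=Y_j^*E_jX_j'$. The reach of $E_j$ is at most $2w2^j$. Put
$$
T_j=\begin{pmatrix}M_j&M_jE_jM_j'\\0&M_j'\end{pmatrix}.
$$
Substituting (4.6) gives
$$
T_j=\begin{pmatrix}D_j&D_jE_jD_j'\\0&D_j'\end{pmatrix}
+\begin{pmatrix}X_j&D_jE_jX_j'\\0&X_j'\end{pmatrix}T_{j+1}\begin{pmatrix}Y_j^*&Y_j^*E_jD_j'\\0&Y_j'^*\end{pmatrix},
$$
and $T_J$ is computed directly. The coefficient matrices have reach at most $4w2^j$, and the index sets have at most $2w2^{j(d-2)}$ elements per box. Restricting the level-zero factors to the upper right block of $T_0$ gives a representation of $MM'$.

Finally, call an entry of $M_j$ *near* if its two positions are within $2w2^j$ of each other. By (4.6), it depends only on entries of $M_{j+1}$ whose positions are within $4w2^j=2w2^{j+1}$. These are near entries of $M_{j+1}$. All near entries, including the diagonal of $M$, can thus be computed from level $J$ downward. ∎

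The same proof applies to a representation that starts at a level $j>0$.

*Proof of Lemma 4.5.* *Construction.* Start with $\mathbf Q_0=I$. Given $\mathbf Q_j$, put $M^{(j)}=\mathbf Q_j^*M\mathbf Q_j$. For $j<J$, write
$$
M^{(j)}=M^{(j)}_{\mathrm{near}}+Z_j,
$$
where the first term contains the blocks that couple equal or adjacent boxes of level $j$. For each box $A$ of that level, form
$$
G_A=\chi_A(Z_jZ_j^*+Z_j^*Z_j)\chi_A
$$
on the indices assigned to $A$. Let $Q_A$ contain orthonormal eigenvectors for its $2r2^{j(d-2)}$ largest eigenvalues, or all eigenvectors if its order is smaller. Ties are broken by a fixed rule.

Put $Q_j=\bigoplus_AQ_A$, and assign the columns of $Q_A$ to the parent of $A$. Each parent receives at most $8r2^{(j+1)(d-2)}$ columns, and $Q_j$ has reach at most $2^j$. With $\Pi_j=Q_jQ_j^*$, set
$$
\mathbf Q_{j+1}=\mathbf Q_jQ_j,\qquad\tilde D_j=M^{(j)}_{\mathrm{near}}-\Pi_jM^{(j)}_{\mathrm{near}}\Pi_j,\qquad\tilde D_J=M^{(J)}.
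$$
The matrices $\tilde D_j$, with $Q_j$ in place of both $X_j$ and $Y_j$, form a representation of size $8r$. It defines $\mathcal T_rM$ and has property 2.

*Error.* Since $Q_jM^{(j+1)}Q_j^*=\Pi_jM^{(j)}\Pi_j$, telescoping gives
$$
M-\mathcal T_rM=\sum_{j<J}\mathbf Q_j(Z_j-\Pi_jZ_j\Pi_j)\mathbf Q_j^*.
$$
By the support property of $\mathbf Q_j$, we have $\chi_AZ_j=\mathbf Q_j^*\chi_AM\chi_{A^{\mathrm{far}}}\mathbf Q_j$, and likewise for the adjoint.

Suppose that $M$ is $(r,\delta)$-compressible. Then $[\chi_AZ_j,\chi_AZ_j^*]$ is within $\sqrt2\,\delta$ of a matrix of rank at most $2r2^{j(d-2)}$. Every discarded eigenvalue of $G_A$ is therefore at most $2\delta^2$. At most $N_g$ eigenvalues are discarded at each level, so
$$
\|(I-\Pi_j)Z_j\|_{\mathrm F}^2+\|Z_j(I-\Pi_j)\|_{\mathrm F}^2\leqslant2N_g\delta^2.
$$
It follows that $\|Z_j-\Pi_jZ_j\Pi_j\|\leqslant2\sqrt{N_g}\,\delta$. Property 1 follows because $2J\leqslant L\leqslant\sqrt{N_g}$.

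*Cost.* The matrices $M^{(j)}$ are never formed in full. We maintain
$$
M^{(j)}=\hat D_j+\hat X_jM_{j+1}\hat Y_j^*,
$$
where the last term is absent for $j=J$. We start from $D_0,X_0,Y_0$ and use
$$
\hat D_{j+1}=Q_j^*(\hat D_j+\hat X_jD_{j+1}\hat Y_j^*)Q_j,\qquad\hat X_{j+1}=Q_j^*\hat X_jX_{j+1},\qquad\hat Y_{j+1}=Q_j^*\hat Y_jY_{j+1}.
$$
Summing geometric series shows that these matrices have reach at most $Cw2^j$. Thus $M^{(j)}$ has a representation of size $C(w+r)$ that starts at level $j$.

The proof of Lemma 4.4 now provides $M^{(j)}_{\mathrm{near}}$ and the diagonal blocks of $M^{(j)}M^{(j)*}+M^{(j)*}M^{(j)}$. Subtracting the corresponding blocks for $M^{(j)}_{\mathrm{near}}$ gives the matrices $G_A$. Their eigendecompositions obey the bound (B.1) with $8r$ in place of $w$. Summing over the levels proves the cost estimate. ∎
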